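\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf\boldmath{#1.}}}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{{\rm P}}
\def\e{{\rm e}}
\def\eps{\varepsilon}
\def\dist{{\rm dist}}
\def\vol{{\rm vol}}
\def\Id{{\rm Id}}
\def\dd{\,{\rm d}}

\begin{document}
\title{\bf\Large\hrule height5pt \vskip 6mm
Sharp False-Detection Bounds for the\\ Local Distance-Based Outlier Factor
\vskip 6mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An outlier score is only useful if normal objects rarely exceed its
threshold. For the \textit{Local Distance-based Outlier Factor} (LDOF)
with squared Euclidean distance, Zhang, Hutter and Jin showed that this
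happens with probability exponentially small in the neighbourhood size
$k$. Their exponent stays below $2/25$ for every dimension $d$ and
threshold $c$. We determine the probability up to a factor
$O(k\sqrt{dc})$, simultaneously for all $d\ge1$, $k\ge2$ and $c>1/2$.
Our upper bound has the exact exponent, which lies between
$\frac{d-1}2\log 2c$ and $\frac d2\log 2c$. We also prove a bound for
every power of every norm, and show that in high dimension the Euclidean
norm is the worst case to leading exponential order. Both results
transfer to non-uniform densities, with explicit errors at finite sample
size.
\def\contentsname{\centering\normalsize Contents}
{\parskip=-2.5ex\tableofcontents}
\end{abstract}

\section{Introduction}\label{sec:intro}

Unsupervised outlier detectors have to be tuned without labels, so
theoretical control of their false detections is valuable. Many of them
score an object by its $k$ nearest neighbours, using a distance
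\cite{RRS} or a ratio of local densities \cite{LOF}. Zhang, Hutter and
Jin \cite{ZHJ} introduced LDOF, which divides the mean distance from an
object $x_p\in\R^d$ to its neighbours by the mean distance between those
neighbours. Their main theorem states that, for squared Euclidean
distance, locally uniform data and $c>\frac12$,
\begin{equation}\label{eq:old}
 \P[LDOF_k(x_p)>c]<\e^{-\alpha(k-2)},\qquad
 \alpha=\tfrac2{25}\big(1-\tfrac1{2c}\big)^2\big(\tfrac d{d+2}\big)^2 .
\end{equation}

This guarantee has three limitations. Firstly, $\alpha$ is bounded in
both $d$ and $c$, and there is no lower bound to show how much is lost.
Secondly, LDOF is defined for any distance, but (\ref{eq:old}) does not
cover even the ordinary Euclidean one. Thirdly, non-uniform densities are
only treated in the limit of infinite sample size.

Later analyses in the outlier literature concern other scores. Tang and
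He \cite{TH} followed \cite{ZHJ} in bounding the false detections of a
kernel density score. Gu, Akoglu and Rinaldo \cite{GAR} studied
nearest-neighbour distances, and Angiulli \cite{Ang} the concentration of
scores in high dimension. We know of no published sharpening of
(\ref{eq:old}) itself.

More can be extracted from probability theory, because LDOF with squared
Euclidean distance is a function of a self-normalised sum. Conditionally
on the lengths of the summands, the Gaussian comparison of Nayar and
Tkocz \cite{NT} and Pinelis \cite{Pin} bounds the probability by a
constant times a chi-square tail. This holds for finite $k$ and gives the
exponent $\frac d2(1-\frac1{2c})$, which is still bounded in $c$.
Self-normalised large deviations, due to Shao \cite{Shao} for scalars and
to Dembo and Shao \cite{DS} for vectors, describe the limiting exponent by
a variational formula. Borovkov \cite{Bor} obtains exact scalar
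asymptotics under uniqueness and curvature conditions, and discusses
multivariate extensions. These limit theorems fix the distribution and let
$k\to\infty$. They give no guarantee at a given $k$, and do not apply
when $d$ is comparable to $k$.

In this paper we prove upper and lower bounds that hold for all $d$, $k$
and $c$ and differ by a factor $O(k\sqrt{dc})$. The existence of a
limiting exponent belongs to the theory just cited. Our contribution is a
finite-$k$ inequality that attains it, together with a converse that is
uniform in all parameters. The upper bound uses Gaussian mixing, a
standard device for self-normalised sums \cite{PKL}. The lower bound
combines a rotation-averaged change of measure with Gaussian isoperimetry.
We then treat arbitrary norms. There the closest work is that of
Arias-de-Reyna, Ball and Villa \cite{ABV}, who used a sharp convolution
inequality to bound the probability that two random points of a unit ball
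are close. We carry their idea over to the mean distance among $k$ points.

Section~\ref{sec:problem} illustrates the problem, and
Section~\ref{sec:def} fixes the notation. The main theorem is proved in
Section~\ref{sec:main} and extended to other distances and densities in
Section~\ref{sec:ext}. Section~\ref{sec:param} discusses parameter
setting, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

The medical experiment of \cite{ZHJ} has $d=30$ features and uses
neighbourhood sizes from $k=30$ upwards. At $k=30$ and the natural
threshold $c=1$, the right-hand side of (\ref{eq:old}) is about $0.61$,
and no threshold brings it below $0.13$. Asymptotics in $k$ are of little
help, since $k=d$.

Geometry suggests a much smaller value. A false detection requires the
neighbours to form a cloud that is tight compared with its distance from
$x_p$. Shrinking a cloud about its centroid affects $d(k-1)$ coordinates,
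so one expects a probability of roughly $(2c)^{-d(k-1)/2}$, corrected for
the freedom of the centroid. The neighbours must also stay inside a ball,
which changes the exponent. Our task is to account for both effects with
an error that is polynomial in $d$ as well as in $k$.

\section{Formal Definition of the False-Detection Exponent}\label{sec:def}

Throughout, $d\ge1$, $k\ge2$ and $\dist(x,y)=\|x-y\|^q$ for a norm
$\|\cdot\|$ on $\R^d$ and a power $q>0$. We write $|\cdot|$ for the
Euclidean norm, $B$ for its closed unit ball in $\R^d$, and $v$ for a
fixed Euclidean unit vector.

\begin{definition}[LDOF \cite{ZHJ}]
If $x_1,\dots,x_k$ are the $k$ nearest neighbours of $x_p$, then
$LDOF_k(x_p):=\bar d/\bar D$, where
\[
 \bar d:=\frac1k\sum_i\dist(x_i,x_p),\qquad
 \bar D:=\frac1{k(k-1)}\sum_{i\ne j}\dist(x_i,x_j).
\]
\end{definition}

\begin{definition}[False-detection probability]
Let $x_p=0$, and let $x_1,\dots,x_k$ be independent and uniform in the
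unit ball of $\|\cdot\|$. Then $P_{d,k}(c):=\P[LDOF_k(x_p)>c]$.
\end{definition}

This is the model in which (\ref{eq:old}) is proved. The radius is
irrelevant because LDOF is scale invariant. For $c>2^{-q/2}$ we abbreviate
\begin{equation}\label{eq:par}
 \eps:=\tfrac12c^{-2/q},\qquad \rho:=1-\eps,\qquad
 \ell:=1+(k-1)\rho=k\rho+\eps=k-(k-1)\eps .
\end{equation}
For squared Euclidean distance we have $\eps=\frac1{2c}$ and
$\bar D=\frac2{k-1}(\sum_i|x_i|^2-\frac1k|S|^2)$, where $S:=\sum_ix_i$.
Hence
\begin{equation}\label{eq:W}
 LDOF_k(0)>c\quad\Longleftrightarrow\quad
 W:=\frac{|S|^2}\ell-\sum_i|x_i|^2>0 .
\end{equation}

\begin{definition}[False-detection exponent]
Let $c>\frac12$ and $\eps=\frac1{2c}$, and let $\xi$ be uniform in $B$.
Then
\[
 I_d(c):=-\inf_{t>0}\,\sup_{b\ge0}F(t,b),\qquad
 F(t,b):=t\eps b^2+\log\E\,\e^{-t|\xi-bv|^2}.
\]
\end{definition}

Shao's formula \cite{Shao} takes the supremum and the infimum in the
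opposite order. The order above is the one that yields a finite-$k$
inequality. We will see that for the ball it loses nothing.

\section{Sharp False-Detection Properties of LDOF}\label{sec:main}

\paradot{Matching upper and lower bounds}
In this section the distance is squared Euclidean, as in (\ref{eq:old}).

\begin{theorem}[Sharp false-detection probability]\label{th:main}
There is an absolute constant $\kappa>0$ such that for all $d\ge1$,
$k\ge2$ and $c>\frac12$, with $\ell=1+(k-1)(1-\frac1{2c})$,
\begin{equation}\label{eq:main}
 \frac{\kappa}{k\sqrt{dc}}\;Q\;\le\;P_{d,k}(c)\;\le\;Q,
 \qquad\text{where}\quad Q:=\ell^{d/2}\,\e^{-(k-1)I_d(c)} .
\end{equation}
The exponent satisfies
\begin{equation}\label{eq:I}
 \max\Big\{\frac d2\Big(1-\frac1{2c}\Big),\ \frac{d-1}2\log 2c\Big\}
 \;\le\;I_d(c)\;\le\;\frac d2\log 2c .
\end{equation}
\end{theorem}

No other bound can therefore be smaller than $Q$ by more than a factor
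$k\sqrt{dc}/\kappa$, in any range of the parameters. The first term of the
maximum recovers the exponent of the Gaussian comparison. The second
exceeds it by an unbounded factor as $c$ grows, for each $d\ge2$.

The theorem improves (\ref{eq:old}) for every $d$, $k$ and $c$. Indeed,
with $u=(k-1)\rho$ we have
$u-\log(1+u)\ge\frac{u^2}{2(1+u)}>\frac12(k-2)\rho^2$. The first term of
the maximum alone thus gives
$Q\le[(1+u)\e^{-u}]^{d/2}<\e^{-d\rho^2(k-2)/4}\le\e^{-\alpha(k-2)}$.

\paradot{Concavity estimates}
The proof needs two lemmas. Let $\theta$ be uniform on the unit sphere of
$\R^d$, let $(a)_n=a(a+1)\cdots(a+n-1)$, and put
\[
 m(y):=\E\,\e^{y\,v\cdot\theta}=\sum_{n\ge0}\frac{(y^2/4)^n}{n!\,(d/2)_n},
 \qquad A:=\frac{m'}m,\qquad J(y):=yA(y)-\log m(y).
\]
For $y\ge0$, consider the law with density $\e^{y\,v\cdot\theta}/m(y)$ on
the sphere. Its mean is $A(y)v$ with $0\le A(y)<1$, and its relative
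entropy with respect to the uniform law is $J(y)$. We also use the convex
increasing function
$\psi(w):=\max\{\frac d2w,\frac{d-1}2\log\frac1{1-w}\}$ on $[0,1)$.

\begin{lemma}[Concavity estimates]\label{lem:conc}
For $y>0$ and $t>0$:
\begin{enumerate}
\item[(a)] $A(y)/y$ is strictly decreasing and at most $1/d$;
\item[(b)] $(d-1)A(y)\le y(1-A(y)^2)$ and $J(y)\ge\psi(A(y)^2)$;
\item[(c)] $F(t,b)$ is a strictly concave function of $b^2$.
\end{enumerate}
\end{lemma}

Parts (a) and (b) are classical estimates for Bessel functions. Part (c)
is a strict form of the known log-concavity of the noncentral chi-square
distribution function in its noncentrality parameter \cite{SBZ}. We
include short proofs.

\paradot{Proof}
Let $G(z)=\sum a_nz^n/n!$, where $a_n>0$ and $a_{n+1}/a_n$ is strictly
decreasing. Then $G'(z)/G(z)$ is the mean of $a_{n+1}/a_n$ under weights
proportional to $a_nz^n/n!$. Its derivative is
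$z^{-1}{\rm Cov}(n,a_{n+1}/a_n)<0$, so $\log G$ is strictly concave on
$[0,\infty)$.

For $a_n=1/(d/2)_n$ we have $A(y)/y=\frac12(G'/G)(y^2/4)$, which tends to
$1/d$ as $y\to0$. This proves (a).

For (c), let $\mu_n=\E[|\xi|^{2n}\e^{-t|\xi|^2}]
=\frac d2\int_0^1w^{d/2+n-1}\e^{-tw}\dd w$ and $a_n=\mu_n/(d/2)_n$.
Averaging over the direction of $\xi$ gives
$F(t,b)=\log G(t^2b^2)-t\rho b^2$. Integration by parts gives
$(\frac d2+n)\mu_n=\frac d2\e^{-t}+t\mu_{n+1}$. Therefore
$a_{n+1}/a_n=(t+\frac d2\e^{-t}/\mu_{n+1})^{-1}$, which strictly decreases
because $\mu_n$ does.

For (b), the series shows that $m''+\frac{d-1}ym'=m$. Hence
$A'=1-A^2-\frac{d-1}yA$. Since $A'$ is a variance it is non-negative,
which is the first claim. Finally $J(y)=\int_0^ywA'(w)\dd w$. Inserting
$w\ge d\,A(w)$ and $w\ge(d-1)A(w)/(1-A(w)^2)$ in turn, and integrating,
gives the two terms of $\psi$. \qed

\paradot{The neighbourhood behind a false detection}
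The lower bound rests on a Gaussian cloud, truncated to the ball, whose
first two moments place it exactly at the threshold.

\begin{lemma}[Optimal tilt]\label{lem:tilt}
There are $t,b>0$ with $F(t,b)=\max_{b'\ge0}F(t,b')=-I_d(c)$ such that
the probability measure $\nu$ on $B$ with density proportional to
$\e^{-t|\xi-bv|^2}$ satisfies
\begin{equation}\label{eq:mom}
 \E_\nu\xi=\rho bv,\qquad \E_\nu|\xi|^2=\rho b^2,\qquad
 \E_\nu|\xi-bv|^2=\eps b^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:size}
 \frac{d-1}2\le t\eps b^2\le\frac d2
 \qquad\text{and}\qquad \rho b^2\ge\frac d{d+2}.
\end{equation}
\end{lemma}

The interval for $t\eps b^2$ has length $\frac12$ in every dimension.
This is what keeps the gap in (\ref{eq:main}) from being exponential
in $d$.

\paradot{Proof}
For arbitrary $t>0$ and $b\ge0$, with $\nu$ defined as in the lemma,
\[
 \partial_bF=2t\big(\E_\nu[v\cdot\xi]-\rho b\big),\qquad
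 \partial_tF=\eps b^2-\E_\nu|\xi-bv|^2 .
\]
The first derivative is negative for $b\ge1/\rho$. By
Lemma~\ref{lem:conc}(c), $F(t,\cdot)$ therefore has a unique maximiser
$b(t)$, which lies in the compact interval $[0,1/\rho]$. By the envelope
theorem, $H(t):=F(t,b(t))$ is differentiable with
$H'(t)=(\partial_tF)(t,b(t))$. Also $H(t)\to0$ as $t\to0$.

Lemma~\ref{lem:conc}(a) gives $m(y)\le\e^{y^2/2d}$, so
\[
 F(t,b)\le\log\E\,\e^{-t|\xi|^2}+2t^2b^2/d-t\rho b^2 .
\]
Thus $H(t)<0$ for $t\le d\rho/2$. For $t\ge4$, restricting $\xi$ to the
ball of radius $t^{-1/2}$ about $v/2$ gives
$H(t)\ge F(t,\frac12)\ge t\eps/4-1-\frac d2\log t$, which tends to
infinity. So $H$ attains its minimum at some $t>0$. Fix this $t$ and
$b=b(t)$. The equation $\partial_tF=0$ is the third identity of
(\ref{eq:mom}), and it forces $b>0$. Then $\partial_bF=0$ as well, which by
symmetry about the axis $v$ is the first identity. The second follows by
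expanding the third.

Write $R=|\xi|$, so that $\E_\nu[v\cdot\xi\mid R]=RA(2tbR)$. Apply the
first inequality of Lemma~\ref{lem:conc}(b) at $y=2tbR$, multiply by $R$
and take expectations. By Jensen's inequality,
\[
 (d-1)\rho b\le2tb\,\E_\nu\big[R^2-R^2A(2tbR)^2\big]
 \le2tb\,(\rho b^2-\rho^2b^2).
\]
This says $t\eps b^2\ge\frac{d-1}2$.

Next let $h(r)=brA(2tbr)-r^2$. By (\ref{eq:mom}), $\E_\nu h(R)=0$, and by
Lemma~\ref{lem:conc}(a), $h(r)/r^2$ is strictly decreasing. So there is
$r_0\in(0,1)$ with $h>0$ on $(0,r_0)$ and $h<0$ on $(r_0,1]$. We apply
the divergence theorem on $B$ twice. The flux of the field
$(x-bv)\e^{-t|x-bv|^2}$ is a positive multiple of $1-bA(2tb)=-h(1)>0$.
Hence $d-2t\E_\nu|\xi-bv|^2>0$, that is, $t\eps b^2<\frac d2$. The field
$x(1-|x|^2)\e^{-t|x-bv|^2}$ has zero flux. Hence
\[
 (d+2)\E_\nu R^2-d=2t\,\E_\nu[(1-R^2)h(R)]
 =2t\,\E_\nu[(r_0^2-R^2)h(R)]\ge0 ,
\]
which is the last claim. \qed

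\paradot{Two facts on log-concave measures}
We use the following published results. Here $\Phi$ is the standard normal
distribution function.
\begin{enumerate}
\item[(F1)] There is an absolute constant $C$ such that
$(\E W^2)^{1/2}\le C\,\E|W|$ for every polynomial $W$ of degree at most
two and every log-concave probability measure on any $\R^n$ \cite{CW}.
\item[(F2)] Let a probability measure $\lambda$ on $\R^n$ have density
$\e^{-t|x|^2}$ times a log-concave function. Then the closed
$r$-neighbourhood $\mathcal G_r$ of any closed set $\mathcal G$ satisfies
$\lambda(\mathcal G_r)\ge\Phi(\Phi^{-1}(\lambda(\mathcal G))+r\sqrt{2t})$
\cite{BL,Caf}.
\end{enumerate}

\paradot{Proof of Theorem~\ref{th:main}}
Take $t$, $b$ and $\nu$ from Lemma~\ref{lem:tilt}. Write $I=I_d(c)$, and
let $U$ be the uniform law on $B$.

\emph{Step 1: the upper bound.} Completing the square gives
\[
 \e^{t|S|^2/\ell}=(t\ell/\pi)^{d/2}\int_{\R^d}\e^{2tz\cdot S-t\ell|z|^2}\dd z .
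\]
By (\ref{eq:W}), independence and $k-\ell=(k-1)\eps$,
\begin{align*}
 P_{d,k}(c)\le\E\,\e^{tW}
 &=(t\ell/\pi)^{d/2}\int\e^{t(k-\ell)|z|^2}\big(\E\,\e^{-t|\xi-z|^2}\big)^k\dd z\\
 &=(t\ell/\pi)^{d/2}\int\e^{(k-1)F(t,|z|)}\,\E\,\e^{-t|\xi-z|^2}\dd z\;\le\;Q .
\end{align*}
The last step uses $F(t,\cdot)\le-I$ and
$\int\E\,\e^{-t|\xi-z|^2}\dd z=(\pi/t)^{d/2}$.

\emph{Step 2: the exponent.} The same integral gives
\[
 (\pi/t)^{d/2}=\int\e^{F(t,|z|)-t\eps|z|^2}\dd z
 \le\e^{-I}\big(\pi/(t\eps)\big)^{d/2},
\]
so $I\le\frac d2\log\frac1\eps$. For the other direction, $F(t,b)=-I$
means that
\begin{equation}\label{eq:dens}
 \log\frac{{\rm d}\nu}{{\rm d}U}(x)=I+t\eps b^2-t|x-bv|^2
 =I-t\rho b^2-t|x|^2+2tb\,v\cdot x .
\end{equation}
By (\ref{eq:mom}), the relative entropy of $\nu$ with respect to $U$ equals
$I$. By the chain rule it is at least the mean relative entropy of the
direction given $R=|\xi|$, which is $\E_\nu J(2tbR)$. Cauchy--Schwarz and
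(\ref{eq:mom}) give
\[
 \rho^2b^2=\big(\E_\nu[RA(2tbR)]\big)^2\le\rho b^2\,\E_\nu[A(2tbR)^2].
\]
Lemma~\ref{lem:conc}(b) and Jensen's inequality now yield
$I\ge\E_\nu\psi(A(2tbR)^2)\ge\psi(\rho)$. This proves (\ref{eq:I}).

\emph{Step 3: change of measure.} Draw $(x_1,\dots,x_k)$ from $\nu^k$ and
apply one uniformly random orthogonal map to all $k$ points. By
(\ref{eq:dens}), the resulting law has a density $L$ with respect to $U^k$
given by
\[
 \log L=kI-kt\rho b^2-t\sum_i|x_i|^2+\log m(2tb|S|).
\]
Put $a=A(2tb|S|)$. Lemma~\ref{lem:conc}(b) gives
$\log m(2tb|S|)\le2tb|S|a+\frac{d-1}2\log(1-a^2)$. We bound the two terms
by
\begin{align*}
 2tb|S|a&\le t|S|^2/\ell+tb^2\ell a^2,\\
 \tfrac{d-1}2\log(1-a^2)&\le\tfrac{d-1}2\big(\log\tfrac\eps\ell-1\big)
   +tb^2\ell(1-a^2).
\end{align*}
The second line uses $\log w\le\log w_0-1+w/w_0$ at $w_0=\eps/\ell$, and
then $\frac{d-1}{2\eps}\le tb^2$ from (\ref{eq:size}). On adding, $a$
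cancels. Since $\ell-k\rho=\eps$, we obtain
\begin{align*}
 \log L&\le kI+tW+\big(t\eps b^2-\tfrac{d-1}2\big)+\tfrac{d-1}2\log\tfrac\eps\ell\\
 &\le-\log Q+tW+\tfrac12+\tfrac12\log\tfrac\ell\eps ,
\end{align*}
where we used $t\eps b^2\le\frac d2$ and $I\le\frac d2\log\frac1\eps$. The
event $\mathcal E=\{0<tW\le1\}$ is invariant under the orthogonal map and
implies a false detection. Therefore
\begin{equation}\label{eq:change}
 \nu^k(\mathcal E)=\int_{\mathcal E}L\dd U^k
 \le\e^{3/2}\sqrt{2c\ell}\;P_{d,k}(c)/Q .
\end{equation}

\emph{Step 4: the mass of $\mathcal E$.} By (\ref{eq:mom}),
\[
 \E_{\nu^k}W=\frac{k\rho b^2+k(k-1)\rho^2b^2}\ell-k\rho b^2=0 .
\]
So the positive and negative parts of $W$ both have mean
$\frac12\E_{\nu^k}|W|>0$. The measure $\nu^k$ is log-concave. By (F1) and
Cauchy--Schwarz, each of $\{W>0\}$ and $\{W<0\}$ has probability at least
$1/(4C^2)$. Hence, for $\mathcal G=\{x\in B^k:W\le0\}$, the number
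$z_0=\Phi^{-1}(\nu^k(\mathcal G))$ is bounded in modulus by an absolute
constant.

Split $y\in(\R^d)^k$ orthogonally as $y'+y''$, where all $k$ components of
$y'$ equal the centroid of $y$. Then
\[
 W(y)=\omega|y'|^2-|y''|^2,\qquad\omega:=\frac k\ell-1=\frac{(k-1)\eps}\ell .
\]
We have $\omega\le k$, and $t\omega\le t\eps/\rho\le\frac{d+2}2$ by
(\ref{eq:size}). If $y\in B^k$ and $W(y)=0$, then
\[
 |\nabla W(y)|^2=4(\omega^2|y'|^2+|y''|^2)=4\omega|y|^2\le4\omega k .
\]
Let $\sigma=1/(2\sqrt{k(d+2)})$ and $r=\sigma/\sqrt t$, and take
$x\in B^k\cap\mathcal G_r\setminus\mathcal G$. The segment from $x$ to a
nearest point of $\mathcal G$ lies in $B^k$ and contains a point $y$ with
$W(y)=0$. Expanding the quadratic form about $y$ gives
\[
 0<tW(x)\le2tr\sqrt{\omega k}+t\omega r^2
 =2\sigma\sqrt{t\omega k}+\omega\sigma^2\le\tfrac1{\sqrt2}+\tfrac1{12}<1 .
\]
Thus $x\in\mathcal E$. By (F2),
\[
 \nu^k(\mathcal E)\ge\Phi(z_0+\sqrt2\,\sigma)-\Phi(z_0)\ge\kappa_1/\sqrt{dk}
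\]
for an absolute constant $\kappa_1>0$. Together with (\ref{eq:change}) and
$\ell\le k$, this is the lower bound in (\ref{eq:main}). \qed

\section{LDOF for Other Distances and Densities}\label{sec:ext}

\paradot{Arbitrary norms}
For other distances there is no reduction like (\ref{eq:W}). Nevertheless,
with the parameters (\ref{eq:par}), a bound of the same shape holds.

\begin{theorem}[False-detection probability for any norm]\label{th:norm}
Let $\dist(x,y)=\|x-y\|^q$ for any norm on $\R^d$ and any $q>0$. Let
$c>2^{-q/2}$ and $\beta:=\ell\,\eps^{k-1}=\ell\,(2c^{2/q})^{-(k-1)}$.
\begin{enumerate}
\item[(a)] For all $d$ and $k$,
\[
 P_{d,k}(c)\le\big(1+2\sqrt{\pi d/q}\,\big)^{k-1}\beta^{d/2}.
\]
\item[(b)] For the Euclidean norm and fixed $q$ and $c$,
\[
 \log P_{d,k}(c)=(1+o(1))\,\tfrac d2\log\beta
 \quad\text{as $d\to\infty$, uniformly in $k\ge2$.}
\]
\item[(c)] If $q=2$, then for all $d$ and $k$ also
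$P_{d,k}(c)\le\exp\{-\frac{k-1}4(1-\frac1{2c})^2(\frac d{d+2})^2\}$.
\end{enumerate}
\end{theorem}

For an unsquared distance, such as the Euclidean, Manhattan or maximum
distance, (a) gives the exponent $\frac d2\log(2c^2)-O(\log d)$ per
neighbour. By (b), no bound valid for all norms has a better leading term.
The two-point case of (a), without the prefactor, follows from
\cite{ABV}. In low dimension or close to the threshold, (a) can be
vacuous. Part (c) complements it by showing that (\ref{eq:old}) holds,
with a better constant, for the square of every norm.

\paradot{Proof}
(a) For $u\in\R^k$ and $y\in(\R^d)^k$, let $u^\top y\in\R^d$ be the linear
combination of $y_1,\dots,y_k$ with coefficients $u$. We use the geometric
Brascamp--Lieb inequality of Ball and Barthe
\cite[Proposition~2.8]{BCCT}. If finitely many unit vectors $u$ and
weights $p_u>0$ satisfy $\sum_up_uuu^\top=\Id$, it states that for all
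measurable $f_u\ge0$ on $\R^d$,
\begin{equation}\label{eq:BL}
 \int_{(\R^d)^k}\prod_uf_u(u^\top y)^{p_u}\dd y
 \le\prod_u\Big(\int_{\R^d}f_u\Big)^{p_u}.
\end{equation}

Let $\Sigma$ be the $k\times k$ matrix with diagonal entries $1$ and all
other entries $\rho$. It has the eigenvalue $\ell$ on constant vectors and
$\eps$ on their orthogonal complement. So $\det\Sigma=\beta$. Checking on
both eigenspaces, with $e_i$ the standard basis of $\R^k$, we find
\[
 \Sigma^{-1}=\frac1\ell\sum_ie_ie_i^\top
 +\frac\rho{\eps\ell}\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top .
\]
Hence the unit vectors $u_i=\Sigma^{1/2}e_i$ and
$u_{ij}=(u_i-u_j)/\sqrt{2\eps}$ satisfy
\[
 \frac1\ell\sum_iu_iu_i^\top+\frac{2\rho}\ell\sum_{i<j}u_{ij}u_{ij}^\top=\Id .
\]
By taking traces, the weights sum to $k$, and those of the pairs sum to
$k-k/\ell\le k-1$.

Let $K$ be the unit ball of the norm. Substitute $x_i=u_i^\top y$, which
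has Jacobian $\beta^{d/2}$. Since $c(2\eps)^{q/2}=1$, we have
$c\|x_i-x_j\|^q=\|u_{ij}^\top y\|^q$. On $K^k$ we have $\bar d\le1$, so a
false detection implies $\sum_{i<j}(1-\|u_{ij}^\top y\|^q)\ge0$. Put
$a=d/q$ and $g(z)=\e^{a(1-\|z\|^q)}$. Then $\int g=\Lambda\,\vol K$, where
$\Lambda=\Gamma(1+a)(\e/a)^a$. By (\ref{eq:BL}),
\[
 P_{d,k}(c)\le\frac{\beta^{d/2}}{(\vol K)^k}
 \int\prod_i{\bf 1}_K(u_i^\top y)^{1/\ell}
 \prod_{i<j}g(u_{ij}^\top y)^{2\rho/\ell}\dd y
 \le\beta^{d/2}\Lambda^{k-k/\ell}.
\]
It remains to bound $\Lambda$. From $\log w\le2(\sqrt w-1)$,
\[
 \Lambda=\int_0^\infty(w/a)^a\e^{a-w}\dd w
 \le\int_0^\infty\e^{-(\sqrt w-\sqrt a)^2}\dd w\le1+2\sqrt{\pi a}.
\]

(b) We have $-\log\beta\ge(k-1)(\log\frac1\eps-\rho)$ and
$\log\frac1\eps>\rho$. So the logarithm of the prefactor in (a) is
$o(d\,|\log\beta|)$ uniformly in $k$, which gives the upper estimate. For
the lower estimate, by passing to subsequences, it suffices to treat
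constant $k$ and $k\to\infty$. Fix $c'>c$, and let
$\eps',\rho',\Sigma',\beta'$ be the corresponding quantities. Fix
$\eta\in(0,\frac13)$ with $c'(1-3\eta)^{q/2}>c$. Recall that for
independent uniform $y_1,y_2\in B$ we have $|y_1|\to1$, $y_1\cdot y_2\to0$
and $v\cdot y_1\to0$ in probability as $d\to\infty$.

For constant $k$, let $y$ be uniform in $B^k$ and
$x=(1-\eta)\Sigma'^{1/2}y$. Then $|x_i|\to1-\eta$ and
$|x_i-x_j|\to(1-\eta)\sqrt{2\eps'}$ in probability, so LDOF tends to $c'$.
With probability tending to one, $x$ lies in $B^k$ and is a false
detection. Taking the Jacobian into account,
$P_{d,k}(c)\ge\frac12(1-\eta)^{dk}\beta'^{d/2}$ for large $d$.

For $k\to\infty$, let the $y_i$ be independent and uniform in
$\{y\in B:|y|\ge1-\eta,\ |v\cdot y|\le\eta\}$. For large $d$ this set has at
least half the volume of $B$. Put
$x_i=(1-\eta)(\sqrt{\rho'}\,v+\sqrt{\eps'}\,y_i)$. Since
$2\sqrt{\rho'\eps'}\le1$,
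\[
 1-3\eta\le|x_i|^2/(1-\eta)^2\le1+\eta .
\]
Thus $x_i\in B$ and $\bar d\ge(1-\eta)^q(1-3\eta)^{q/2}$. The mean
$\E\bar D$ does not depend on $k$ and tends to $(1-\eta)^q/c'$. By Markov's
inequality and the choice of $\eta$, for large $d$ a false detection has
probability at least some $p_0>0$ that depends on neither $d$ nor $k$. Hence
$P_{d,k}(c)\ge p_02^{-k}(1-\eta)^{dk}\eps'^{dk/2}$, while
$\log\beta\sim k\log\eps$. In both cases the claim follows by letting
$\eta\to0$ and then $c'\to c$.

(c) The difference $\bar d-c\bar D$ is a $U$-statistic with kernel
$\frac12(\|x\|^2+\|y\|^2)-c\|x-y\|^2$, which takes values in $[1-4c,1]$ on
$K^2$. Riesz's inequality \cite[Theorem~3.7]{LL} states that
$\iint f_1(x)f_2(x-y)f_3(y)\dd x\dd y$ does not decrease when the
non-negative functions $f_i$ are replaced by their symmetric decreasing
rearrangements. Applied to the indicators of $K$, $rK$ and $K$, it shows
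that $\P[\|x_1-x_2\|\le r]$ is largest for the Euclidean norm. Therefore
$\E\|x_1-x_2\|^2\ge\frac{2d}{d+2}$, whereas $\E\|x_1\|^2=\frac d{d+2}$ for
every norm. So the kernel has mean at most $-\tau$, where
$\tau=(2c-1)\frac d{d+2}$. By Hoeffding's inequality
\cite[Section~5]{Hoe}, a $U$-statistic of order two whose kernel has a
range of length $4c$ exceeds its mean by $\tau$ with probability at most
$\exp\{-2\lfloor k/2\rfloor\tau^2/(4c)^2\}$. This gives (c). \qed

\paradot{Non-uniform densities}
We now make the condition $N\gg k$ of \cite{ZHJ} quantitative. Fix $x_p$,
and let the other $N>k$ objects be drawn independently from a law $\mu$
with density $f$. Let $K_r$ be the ball of radius $r$ about $x_p$ in the
chosen norm.

\begin{theorem}[False-detection probability for finite samples]\label{th:dens}
Suppose that for all $0<r\le r_1$ we have $\mu(K_r)>0$ and
$0\le\Theta_-\le f\cdot\vol(K_r)/\mu(K_r)\le\Theta_+$ almost everywhere on
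$K_r$. Then, with $\delta:=2^k\e^{-N\mu(K_{r_1})/2}$,
\[
 (1-\delta)\,\Theta_-^k\,P_{d,k}(c)\le\P[LDOF_k(x_p)>c]
 \le\Theta_+^k\,P_{d,k}(c)+\delta .
\]
In particular, take the squared Euclidean distance and $c>\frac12$, and
let $f$ be continuous and positive at $x_p$. If $k\to\infty$ and
$k/N\to0$, then
\[
 \tfrac1k\log\P[LDOF_k(x_p)>c]\to-I_d(c).
\]
\end{theorem}

The upper bound needs no continuity, and is useful whenever
$\log\Theta_+$ is smaller than the exponent. For instance, if $f$ is
locally uniform on a half-space containing $x_p$, then $\Theta_+=2$ is
admissible. A flat edge of the data thus costs at most $\log2$ in the
exponent. Positivity cannot be dropped from the last statement: for
$f(x)=2x$ on $[0,1]$ and $x_p=0$, LDOF tends to $\frac92$ instead of
$\frac12$.

\paradot{Proof}
Let $R$ be the norm distance from $x_p$ to its $(k+1)$th nearest neighbour.
Given $R=r$, the $k$ nearest neighbours, in random order, are independent
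with density $f/\mu(K_r)$ on $K_r$. For $r\le r_1$, their joint density
lies between $\Theta_-^k$ and $\Theta_+^k$ times the uniform one. The
number $M$ of objects in $K_{r_1}$ is binomial, so
\[
 \P[R>r_1]=\P[M\le k]\le2^k\,\E\,2^{-M}
 =2^k\big(1-\tfrac12\mu(K_{r_1})\big)^N\le\delta .
\]
Scale invariance now gives both inequalities. If $f$ is continuous and
positive at $x_p$, we can take $\Theta_\pm\to1$ as $r_1\to0$. For fixed
$r_1$ and $k=o(N)$ we have $\frac1k\log\delta\to-\infty$. The limit follows
from Theorem~\ref{th:main}. \qed

\section{Parameter Setting}\label{sec:param}

\paradot{How to choose $k$}
Take the squared Euclidean distance and $N+1$ objects uniform on a flat
torus, so that none is an outlier and there is no boundary.
Theorem~\ref{th:dens} applies to each of them with $\Theta_\pm=1$. For
fixed $d$ and $c$, and $k\sim a\log N$ with $a>0$, Theorem~\ref{th:main}
shows that the expected number of objects with LDOF above $c$ is
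$N^{1-aI_d(c)+o(1)}$. The critical neighbourhood size, at which this number
passes from diverging to vanishing, is therefore
$k\sim\log N/I_d(c)$. In high dimension it is about $2\log N/(d\log2c)$.
By comparison, (\ref{eq:old}) requires more than $12.5\log N$ neighbours
in every dimension.

\paradot{Numerical comparison}
Table~\ref{tab} evaluates both bounds for the dimensions of the three
datasets in \cite{ZHJ}. The entries are values of formulas in the locally
uniform model, not measurements. For real data in high dimension, the
factor $\Theta_+^k$ of Theorem~\ref{th:dens} can be large.

\begin{table}[h]
\caption{Bounds on $P_{d,k}(1)$, with $I_d(1)$ replaced by its lower
bound in (\ref{eq:I}).}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}\hline
$d$ & $k$ & Bound (\ref{eq:old}) & Theorem~\ref{th:main}\\ \hline
2  & 20 & $\approx0.91$ & $<10^{-3}$\\
9  & 25 & $\approx0.73$ & $<10^{-23}$\\
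30 & 30 & $\approx0.61$ & $<10^{-108}$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For squared Euclidean distance, we have determined the false-detection
probability of LDOF up to a factor $O(k\sqrt{dc})$ over the whole range of
its parameters. For powers of arbitrary norms, we have found the
worst-case exponent to leading order in the dimension. Both results extend
to finite samples from non-uniform densities. Two questions remain open:
closing the polynomial gap in Theorem~\ref{th:main} uniformly in all
parameters, and identifying the worst norm in a fixed dimension.

\end{document}
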